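# A self-adaptive algorithm for proximal split feasibility problems with viscosity hypotheses confined to the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity algorithms for the consistent proximal split feasibility problem select a solution through a variational inequality for $B-\psi$. Their strong convergence is usually proved when $\psi$ is a $\kappa$-contraction and $B$ is strongly positive with coefficient $\zeta>\kappa$ on the whole Hilbert space. We give an algorithm that needs these two inequalities only on the solution set $\Gamma$, provided that $\psi$ is continuous at the points of $\Gamma$ and a positive lower bound for $\zeta-\kappa$ is supplied. More generally, under continuity assumptions, it solves any solvable variational inequality that is pseudomonotone on $\Gamma$ and has a known error bound there. The algorithm does not use the norm of the linear operator, needs no regularity of the split problem, and has squared residual $o(N^{-2})$ after $N$ evaluations. We also prove that the supplied bound cannot be dispensed with in infinite dimensions, for deterministic methods that access the linear operator through products.

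**MSC:** 47J20; 47J25; 65K10; 90C25

**Keywords:** proximal split feasibility problem; self-adaptive algorithm; viscosity method; balancing principle; strong convergence

## 1 Introduction

Many reconstruction problems in signal processing and imaging ask for a point that meets one requirement while its image under a linear operator meets another [1, 2]. There are often many such points, so an algorithm should both converge in norm and select a prescribed one. This paper concerns the hypotheses that the selection rule must satisfy.

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear. The functions $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. The proximal split feasibility problem is to find a point of
$$\Gamma=\{x\in H_1:\ x\in\operatorname{argmin}f,\ Ax\in\operatorname{argmin}g\}.\tag{1.1}$$
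We always assume that this closed convex set is nonempty. For a fixed $\lambda>0$, the residuals are
$$h(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda g})Ax\|^2,\qquad l(x)=\tfrac12\|(I-\operatorname{prox}_{\lambda f})x\|^2 .$$

**Remark 1.1** For indicator functions, (1.1) is the split feasibility problem of [2]. The CQ method [1] solves it with a step size that depends on $\|A\|$. López et al. [3] removed that dependence, and Moudafi and Thakur [4] extended their step size to (1.1). These methods converge weakly.

Yao, Yao, Abdou and Cho [5] obtained strong convergence by adding a viscosity term of the type studied in [6, 7].

**Self-adaptive viscosity algorithm** ([5]) Starting from $x_0\in H_1$, put
$$x_{n+1}=\alpha_n\psi(x_n)+(I-\alpha_nB)\operatorname{prox}_{\lambda f}\bigl(x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\bigr),\tag{1.2}$$
where $\alpha_n\in[0,1]$ and
$$\mu_n=\rho_n\frac{h(x_n)+l(x_n)}{\|A^*(I-\operatorname{prox}_{\lambda g})Ax_n\|^2+\|(I-\operatorname{prox}_{\lambda f})x_n\|^2}.$$

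**Theorem 1.2** ([5, Theorem 3.2]) *Let $\psi$ be a $\kappa$-contraction of $H_1$, and let $B$ be bounded, linear and strongly positive on $H_1$ with coefficient $\zeta>\kappa$. Assume that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and*
$$\epsilon\le\rho_n\le\frac{4h(x_n)}{h(x_n)+l(x_n)}-\epsilon$$
*for some $\epsilon>0$. Then (1.2) converges strongly to the point $z=\operatorname{proj}_\Gamma(\psi+I-B)z$.*

With $F=B-\psi$, the limit is the solution of the variational inequality
$$z\in\Gamma,\qquad\langle Fz,x-z\rangle\ge0\quad\text{for all }x\in\Gamma.\tag{1.3}$$

Related strong convergence theorems also constrain $F$ outside $\Gamma$.

- The viscosity method of [8] uses a contraction. Yamada's hybrid steepest descent method [9] needs strong monotonicity on the range of the iterated mapping.
- The recent accelerated methods of Shehu [10] and of Li, He and Xiao [11] combine strong convergence with the rate $o(n^{-2})$ for the objective values. They treat the selection $F=I-a$ for a fixed anchor $a$, and their step size uses a Lipschitz constant.
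- The closest result that we know in the direction of local hypotheses is due to Cegielski, Gibali, Reich and Zalas [12]. It is set in Euclidean space, and it assumes strong monotonicity on a neighborhood of the constraint set together with a coercivity condition outside a bounded set.
- For merely monotone $F$, the penalty methods of [13] assume monotonicity on the whole space and a summability condition tied to the growth of the penalty.

Problem (1.3), however, involves only the restriction of $F$ to $\Gamma$. Natural selection rules are often well behaved only there. For a linear constraint $Ax=b$, for example, a seminorm or an indefinite quadratic form may be coercive on $\ker A$ and not on $H_1$. This leads to the following question.

*Can strong convergence be obtained when the hypotheses on $\psi$ and $B$ hold only on $\Gamma$?*

The difficulty is that the iterates need not lie in $\Gamma$, and the residuals give no estimate of their distance from $\Gamma$. Our answer has two parts.

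1. The answer is yes if $\psi$ is continuous at the points of $\Gamma$ and the algorithm is given a number $\eta\in(0,\zeta-\kappa]$ (Corollary 3.3). This is a special case of Theorem 3.2, which covers continuous operators that are pseudomonotone on $\Gamma$, uniformly continuous on its bounded subsets, and have a solvable problem (1.3) with a known error bound. The solution of (1.3) need not be unique. In a separable space with a unique solution, continuity and the known error bound suffice, with no monotonicity (Corollary 3.6). In all these results $h+l=o(N^{-2})$ after $N$ evaluations, and there is no counterpart of the condition on $\rho_n$.

2. If no such bound is given, the answer is no in infinite dimensions for every deterministic method that accesses $A$ through products with $A$ and $A^*$ (Theorem 3.7). This holds even for $B=I$ and a fixed affine nonexpansive $\psi$. In particular, (1.2) itself does not have the property in part 1.

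The rate $o(N^{-2})$ matches that of [10, 11], and we do not claim it as new. The gain lies in the hypotheses on $F$. We prove no rate for $\|x_n-z\|$.

Our algorithm simulates an ideal iteration on $\Gamma$ that carries its own error estimates. A consistency test then discards the part of the simulation that has become unreliable. Several ingredients are borrowed:

- The ideal iteration combines Halpern's anchoring [14] with the projection and contraction step of [15, 16].
- Error bounds are used as moduli of regularity in the sense of [17].
- The consistency test is Lepskii's balancing principle [18]. Its use to merge two successive limits into one is in the spirit of the limit lemma of computability theory [19].
- The negative result uses a resisting oracle as in [20].

## 2 Preliminaries

Let $K$ be a nonempty closed convex subset of $H_1$. The metric projection satisfies, for $x\in H_1$ and $y\in K$,
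$$\langle x-\operatorname{proj}_Kx,\ y-\operatorname{proj}_Kx\rangle\le0,\tag{2.1}$$
and consequently
$$\|\operatorname{proj}_Kx-y\|^2\le\langle x-y,\ \operatorname{proj}_Kx-y\rangle.\tag{2.2}$$
For $y\in K$, $u\in H_1$ and $0<\beta\le1$ we also have the standard inequality
$$\|y-\operatorname{proj}_K(y-\beta u)\|\ge\beta\,\|y-\operatorname{proj}_K(y-u)\|.\tag{2.3}$$
Indeed, put $a=y-\operatorname{proj}_K(y-u)$ and $b=y-\operatorname{proj}_K(y-\beta u)$. Two applications of (2.1) give $\langle a-b/\beta,a-b\rangle\le0$. Hence $(\|a\|-\|b\|)(\|a\|-\|b\|/\beta)\le0$, which yields (2.3).

Let $f_\lambda$ and $g_\lambda$ be the Moreau envelopes of $f$ and $g$, and put
$$\Phi(x)=\lambda\bigl(f_\lambda(x)-\min f\bigr)+\lambda\bigl(g_\lambda(Ax)-\min g\bigr).$$
By the basic properties of envelopes [21, Chapter 12], $\Phi$ is convex and continuous, $\Phi\ge h+l$, and $\Phi^{-1}(0)=\Gamma$. Moreover,
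$$\nabla\Phi(x)=(I-\operatorname{prox}_{\lambda f})x+A^*(I-\operatorname{prox}_{\lambda g})Ax$$
and
$$\Phi(x+u)\le\Phi(x)+\langle\nabla\Phi(x),u\rangle+\tfrac12\bigl(\|u\|^2+\|Au\|^2\bigr).\tag{2.4}$$

We use the following known variant [22] of Nesterov's accelerated method, with backtracking as in [23]. It needs neither $\|A\|$ nor any function value.

**Procedure 2.1** Let $w\in H_1$, $\mu\ge0$ and an integer $N\ge1$ be given. Set $a_0=b_0=w$ and $L=1$. For $k=0,\dots,N-1$, put $\tau_k=2/(k+2)$ and
$$c_k=(1-\tau_k)a_k+\tau_kb_k,\qquad b_{k+1}=\frac{\tau_kLb_k+\mu w-\nabla\Phi(c_k)}{\tau_kL+\mu}.$$
As long as $\Delta=b_{k+1}-b_k$ violates $\|\Delta\|^2+\|A\Delta\|^2\le L\|\Delta\|^2$, double $L$ and recompute $b_{k+1}$. Then put $a_{k+1}=(1-\tau_k)a_k+\tau_kb_{k+1}$. The output is $R_{N,\mu}(w)=a_N$.

The number $L$ is doubled only when $L<1+\|A\|^2$, so it never exceeds $\bar L=2(1+\|A\|^2)$. One call therefore uses at most $5N+\log_2\bar L$ evaluations of $A$, $A^*$, $\operatorname{prox}_{\lambda f}$ and $\operatorname{prox}_{\lambda g}$.

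**Lemma 2.2** *Let $p$ minimize $\Psi=\Phi+\frac\mu2\|\cdot-w\|^2$. Then*
$$\Psi(R_{N,\mu}(w))-\Psi(p)\le\frac{2\bar L\|w-p\|^2}{N^2},\qquad\|R_{N,\mu}(w)-p\|\le\|w-p\|.$$

*Proof* Let $L_k$ be the value accepted at step $k$, and put $E_k=\Psi(a_k)-\Psi(p)\ge0$. The point $b_{k+1}$ minimizes the $\tau_kL_k$-strongly convex function
$$Q(u)=\Phi(c_k)+\langle\nabla\Phi(c_k),u-c_k\rangle+\tfrac\mu2\|u-w\|^2+\tfrac{\tau_kL_k}2\|u-b_k\|^2 .$$
Since $a_{k+1}-c_k=\tau_k\Delta$, inequality (2.4), the acceptance test and convexity give
$$\Psi(a_{k+1})\le(1-\tau_k)\Psi(a_k)+\tau_kQ(b_{k+1}).$$
We also have
$$Q(b_{k+1})+\tfrac{\tau_kL_k}2\|p-b_{k+1}\|^2\le Q(p)\le\Psi(p)+\tfrac{\tau_kL_k}2\|p-b_k\|^2 .$$
Therefore
$$\frac{E_{k+1}}{\tau_k^2L_k}+\frac12\|b_{k+1}-p\|^2\le\frac{(1-\tau_k)E_k}{\tau_k^2L_k}+\frac12\|b_k-p\|^2 .$$
Now $\tau_0=1$, the sequence $L_k$ is nondecreasing, and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$. By induction, the left side is at most $\frac12\|w-p\|^2$ for every $k$. Taking $k=N-1$ gives the first estimate. The second holds because $a_N$ is a convex combination of the $b_k$. ∎

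From now on we write $P_m=R_{m,1/m}$.

**Lemma 2.3** *If $w_m\to w$, then $P_m(w_m)\to\operatorname{proj}_\Gamma w$ strongly.*

*Proof* Put $u_m=P_m(w_m)$ and $D_m=\operatorname{dist}(w_m,\Gamma)$. The minimum of $\Phi+\frac1{2m}\|\cdot-w_m\|^2$ is at most $D_m^2/(2m)$, so its minimizer lies within distance $D_m$ of $w_m$. By Lemma 2.2,
$$\Phi(u_m)+\frac1{2m}\|u_m-w_m\|^2\le\frac{D_m^2}{2m}+\frac{2\bar LD_m^2}{m^2}.$$
Hence $\Phi(u_m)\to0$ and $\limsup\|u_m-w\|\le\operatorname{dist}(w,\Gamma)$. By weak lower semicontinuity, every weak cluster point of $\{u_m\}$ equals $\operatorname{proj}_\Gamma w$. Thus $u_m-w\rightharpoonup\operatorname{proj}_\Gamma w-w$ with convergence of the norms, and the convergence is strong. ∎

Next, consider a finite list $(y_i,r_i)_{0\le i\le m}$ of points of $H_1$ and nonnegative numbers. Call an index $i$ *admissible* if
$$\|y_i-y_j\|\le r_i+r_j\quad\text{for all }j<i .$$
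The index $0$ is always admissible. Among the admissible indices take the first one for which $r_i$ is least. We call the corresponding $y_i$ the *balanced point* of the list.

**Lemma 2.4** *For each $m$, let $w_m$ be the balanced point of a list $(y_i^m,r_i^m)_{0\le i\le m}$. Suppose that $y_i^m\to y_i$ and $r_i^m\to r_i$ as $m\to\infty$, for every fixed $i$. If $\|y_i-z\|<r_i$ for all $i$ and $\inf_ir_i=0$, then $w_m\to z$.*

*Proof* Fix $j$. The finitely many strict inequalities $\|y_j-y_k\|<r_j+r_k$, $k<j$, show that $j$ is admissible in the $m$th list for all large $m$. For such $m$, let $i$ be the selected index. Then $r_i^m\le r_j^m$. Since both indices are admissible,
$$\|w_m-y_j^m\|\le r_i^m+r_j^m\le2r_j^m .$$
It follows that $\limsup_m\|w_m-z\|\le3r_j$. Now take the infimum over $j$. ∎

The lemma assumes no uniformity in $i$. The entries near the end of each list may be entirely wrong.

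For a mapping $F:H_1\to H_1$ and $y\in\Gamma$, define
$$e(y)=\|y-\operatorname{proj}_\Gamma(y-Fy)\|.$$
This number vanishes exactly at the solutions of (1.3).

**Lemma 2.5** *Let $S\subset\Gamma$ be nonempty, closed and convex, and let $\eta>0$ and $q>1$. Suppose that*
$$\langle Fy,y-\operatorname{proj}_Sy\rangle\ge\eta\operatorname{dist}(y,S)^q\quad\text{for all }y\in\Gamma.$$
*Then $\operatorname{dist}(y,S)\le\omega(e(y),\|y\|+\|Fy\|)$ for all $y\in\Gamma$, where*
$$\omega(s,t)=(2st/\eta)^{1/q}+(2s/\eta)^{1/(q-1)}.\tag{2.5}$$

*Proof* Put $p=\operatorname{proj}_\Gamma(y-Fy)$. For $x\in\Gamma$, (2.1) gives
$$\langle Fy,p-x\rangle\le\langle y-p,p-x\rangle\le\langle y-p,y-x\rangle .$$
Hence $\langle Fy,y-x\rangle\le e(y)\|Fy\|+e(y)\|y-x\|$. Take $x=\operatorname{proj}_Sy$ and put $d=\operatorname{dist}(y,S)$. Then $\eta d^q\le2\max\{e(y)\|Fy\|,\ e(y)d\}$, and the claim follows. ∎

## 3 Main results

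Let $F:H_1\to H_1$ be a mapping, and let $S$ be the solution set of (1.3). We consider the following conditions.

- **(A1)** $F$ is continuous at every point of $\Gamma$, and its restriction to each bounded subset of $\Gamma$ is uniformly continuous.
- **(A2)** $S\ne\emptyset$, and $\langle Fy,y-p\rangle\ge0$ for all $y\in\Gamma$ and $p\in S$.
- **(A3)** We are given a continuous function $\omega:[0,\infty)^2\to[0,\infty)$ with $\omega(0,\cdot)=0$ such that
$$\operatorname{dist}(y,S)\le\omega\bigl(e(y),\|y\|+\|Fy\|\bigr)\quad\text{for all }y\in\Gamma .$$

Condition (A2) holds if $S\neq\emptyset$ and $F$ is monotone or pseudomonotone on $\Gamma$. Apart from continuity at the points of $\Gamma$, nothing is assumed about the values of $F$ outside $\Gamma$. Condition (A3) concerns only problem (1.3). It places no growth or regularity condition on $f$, $g$ or $A$.

Fix $x_0\in H_1$ and put $\beta_i=(i+1)^{-1/4}$. For a mapping $\Pi:H_1\to H_1$, define $y_0=\Pi(x_0)$ and, for $i\ge0$,
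$$\begin{aligned}
v_i&=\Pi(y_i-\beta_iFy_i),\\
d_i&=y_i-v_i-\beta_i(Fy_i-Fv_i),\\
t_i&=\min\Bigl\{1,\ \frac{\max\{\langle d_i,y_i-v_i\rangle,0\}}{\|d_i\|^2}\Bigr\}\qquad(t_i=0\text{ if }d_i=0),\\
y_{i+1}&=\Pi\Bigl(\frac{x_0+(i+1)(y_i-t_id_i)}{i+2}\Bigr).
\end{aligned}\tag{3.1}$$
To these points we attach the numbers
$$\begin{aligned}
\delta_i&=\omega\bigl(\|y_i-\Pi(y_i-Fy_i)\|,\ \|y_i\|+\|Fy_i\|\bigr),\\
r_i&=\Bigl(\frac{1+2(\|x_0-y_0\|+\delta_0)\sum_{j=0}^i\delta_j}{i+1}\Bigr)^{1/2}.
\end{aligned}\tag{3.2}$$

**Algorithm 3.1** For $n=1,2,\dots$, put $m=2^n$ and carry out three steps.

1. Compute $(y_i,r_i)_{0\le i\le m}$ from (3.1) and (3.2) with $\Pi=P_m$.
2. Let $w_m$ be the balanced point of this list.
3. Put $x_n=R_{m^2,0}(w_m)$.

**Theorem 3.2** *Assume that $\Gamma\neq\emptyset$ and that (A1)–(A3) hold. Then $S$ is closed and convex, and Algorithm 3.1 has the following properties.*

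(i) *The sequence $\{x_n\}$ converges strongly to $z=\operatorname{proj}_Sx_0$.*

(ii) *Let $x_{n(N)}$ be the last iterate completed within $N$ evaluations of $A$, $A^*$, $\operatorname{prox}_{\lambda f}$, $\operatorname{prox}_{\lambda g}$ and $F$. Then*
$$h(x_{n(N)})+l(x_{n(N)})=o(N^{-2}).$$
*Only $O(\sqrt N)$ of these evaluations are evaluations of $F$.*

*Proof* We first show that
$$S=\{p\in\Gamma:\langle Fy,y-p\rangle\ge0\text{ for all }y\in\Gamma\}.\tag{3.3}$$
One inclusion is (A2). For the other, let $p$ belong to the right side and let $x\in\Gamma$. Take $y=p+s(x-p)$, divide by $s$, and let $s\downarrow0$. This gives $\langle Fp,x-p\rangle\ge0$. By (3.3), $S$ is closed and convex, so $z$ is well defined.

In Steps 1 and 2, the symbols $y_i,v_i,d_i,t_i,\delta_i,r_i$ refer to the ideal choice $\Pi=\operatorname{proj}_\Gamma$. In particular, $y_i,v_i\in\Gamma$.

*Step 1. We have $\|y_i-z\|<r_i$ for all $i$.*

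By (2.1) and (A2),
$$\langle y_i-\beta_iFy_i-v_i,\ v_i-z\rangle\ge0,\qquad\beta_i\langle Fv_i,v_i-z\rangle\ge0 .$$
Adding these gives $\langle d_i,v_i-z\rangle\ge0$, that is, $\langle d_i,y_i-z\rangle\ge\langle d_i,y_i-v_i\rangle$. Put
$$u_i=y_i-t_id_i,\qquad\pi_i=t_i\langle d_i,y_i-v_i\rangle .$$
The definition of $t_i$ gives $0\le t_i^2\|d_i\|^2\le\pi_i$. Therefore
$$\|u_i-z\|^2\le\|y_i-z\|^2-\pi_i.\tag{3.4}$$
Since the projection is nonexpansive and fixes $z$, induction now yields
$$\|y_i-z\|\le\varrho:=\|x_0-z\|\quad\text{for all }i.\tag{3.5}$$

Next, (2.2) gives
$$(i+2)\|y_{i+1}-z\|^2\le\langle x_0-z,y_{i+1}-z\rangle+\frac{i+1}2\bigl(\|u_i-z\|^2+\|y_{i+1}-z\|^2\bigr).$$
Together with (3.4), this implies
$$(i+2)\|y_{i+1}-z\|^2+(i+1)\pi_i\le(i+1)\|y_i-z\|^2+2\langle x_0-z,y_{i+1}-z\rangle .$$
By (2.2) we also have $\|y_0-z\|^2\le2\langle x_0-z,y_0-z\rangle$. Summation gives
$$(k+1)\|y_k-z\|^2+\sum_{i<k}(i+1)\pi_i\le2\sum_{i=0}^k\langle x_0-z,y_i-z\rangle.\tag{3.6}$$

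Because $z=\operatorname{proj}_Sx_0$, (2.1) and (A3) show that
$$\langle x_0-z,y_i-z\rangle\le\langle x_0-z,y_i-\operatorname{proj}_Sy_i\rangle\le\varrho\,\delta_i .$$
Moreover, $\varrho=\operatorname{dist}(x_0,S)\le\|x_0-y_0\|+\delta_0$. Substituting in (3.6), we obtain $\|y_k-z\|^2\le r_k^2-1/(k+1)$.

*Step 2. We have $r_i\to0$.*

A uniformly continuous mapping on a bounded convex set is bounded. Thus (A1) and (3.5) give $M:=\sup_i\|Fy_i\|<\infty$. Write $e_i=e(y_i)$ and $\varepsilon_i=\|Fy_i-Fv_i\|$. Then $e_i\le M$ and $\|y_i-v_i\|\le\beta_iM\to0$. By (A1), $\varepsilon_i\to0$.

Suppose that $e_i>2\varepsilon_i$. By (2.3), $\|y_i-v_i\|\ge\beta_ie_i>2\beta_i\varepsilon_i$. It follows that
$$\langle d_i,y_i-v_i\rangle\ge\tfrac12\|y_i-v_i\|^2>0,\qquad\|d_i\|\le\tfrac32\|y_i-v_i\| .$$
Hence $t_i\ge2/9$ and $\pi_i\ge\beta_i^2e_i^2/9$. Whether or not $e_i>2\varepsilon_i$, we therefore have
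$$e_i^2\le4\varepsilon_i^2+9(i+1)^{1/2}\pi_i.\tag{3.7}$$

By (3.5) and (3.6), $\sum_{i<k}(i+1)\pi_i\le2(k+1)\varrho^2$. Thus, for each fixed $J$,
$$\limsup_{k\to\infty}\frac1k\sum_{i<k}(i+1)^{1/2}\pi_i\le\frac{2\varrho^2}{(J+1)^{1/2}} .$$
Letting $J\to\infty$ and using (3.7), we find that $\frac1k\sum_{i<k}e_i^2\to0$.

The pairs $(e_i,\|y_i\|+\|Fy_i\|)$ lie in a compact rectangle. On this rectangle $\omega$ is uniformly continuous, and $\omega(0,\cdot)=0$. For each $\gamma>0$ there is consequently a constant $C_\gamma$ such that $\delta_i\le\gamma+C_\gamma e_i^2$ for all $i$. Hence $\frac1k\sum_{i<k}\delta_i\to0$, and (3.2) gives $r_i\to0$.

*Step 3. We have $w_m\to z$.*

Use a superscript $m$ for the quantities produced by (3.1) and (3.2) with $\Pi=P_m$. We claim that, for each fixed $i$,
$$y_i^m\to y_i,\qquad\delta_i^m\to\delta_i\qquad(m\to\infty).\tag{3.8}$$
Lemma 2.3 gives $y_0^m\to y_0$. Suppose that $y_i^m\to y_i$. Since $y_i\in\Gamma$, (A1) gives $Fy_i^m\to Fy_i$. By Lemma 2.3 and the continuity of $\omega$, we obtain $\delta_i^m\to\delta_i$ and $v_i^m\to v_i$. Since $v_i\in\Gamma$, we also have $Fv_i^m\to Fv_i$, and hence $d_i^m\to d_i$.

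If $d_i\ne0$, then $t_i^m\to t_i$. If $d_i=0$, then $\|t_i^md_i^m\|\le\|d_i^m\|\to0$. In both cases $t_i^md_i^m\to t_id_i$, and Lemma 2.3 gives $y_{i+1}^m\to y_{i+1}$. This proves (3.8).

It follows that $r_i^m\to r_i$ for each $i$. By Steps 1 and 2, Lemma 2.4 applies and yields $w_m\to z$.

*Step 4. Conclusion.*

The point $z\in\Gamma$ minimizes $\Phi$. Lemma 2.2 with $\mu=0$, $N=m^2$ and $m=2^n$ gives
$$\|x_n-z\|\le\|w_m-z\|\to0$$
and
$$h(x_n)+l(x_n)\le\Phi(x_n)\le\frac{2\bar L\|w_m-z\|^2}{16^n}=o(16^{-n}).\tag{3.9}$$
This proves (i).

Iteration $n$ makes $3m+2$ calls of $P_m$, one call of $R_{m^2,0}$, and $2m+1$ evaluations of $F$. The first $n$ iterations therefore use between $4^n$ and $C4^n$ evaluations, where $C$ depends only on $\|A\|$. Of these, $O(2^n)$ are evaluations of $F$. If $n=n(N)$, then $4^n\le N\le C4^{n+1}$. Assertion (ii) now follows from (3.9). ∎

We first apply the theorem to the question raised in the introduction.

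**Corollary 3.3** *Let $B$ be a bounded linear operator on $H_1$, and let $\psi:H_1\to H_1$ be continuous at the points of $\Gamma$. Suppose that*
$$\|\psi(x)-\psi(y)\|\le\kappa\|x-y\|,\qquad\langle B(x-y),x-y\rangle\ge\zeta\|x-y\|^2\qquad\text{for }x,y\in\Gamma,$$
*and let $0<\eta\le\zeta-\kappa$. Run Algorithm 3.1 with $F=B-\psi$ and $\omega(s,t)=\sqrt{2st/\eta}+2s/\eta$. Then $\{x_n\}$ converges strongly to the unique point $z=\operatorname{proj}_\Gamma(\psi+I-B)z$, and Theorem 3.2(ii) holds.*

*Proof* On $\Gamma$, the mapping $F$ is Lipschitz and $\eta$-strongly monotone. Thus (A1) holds, and $\operatorname{proj}_\Gamma(I-\beta F)$ is a contraction of $\Gamma$ for small $\beta>0$. Hence $S=\{z\}$. For $y\in\Gamma$,
$$\langle Fy,y-z\rangle\ge\langle Fz,y-z\rangle+\eta\|y-z\|^2\ge\eta\|y-z\|^2 .$$
This gives (A2), and Lemma 2.5 with $q=2$ gives (A3). ∎

Every pair $(\psi,B)$ in Theorem 1.2 satisfies these hypotheses, and the limit is the same.

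The larger class cannot in general be reduced to the smaller one by adding a multiple of $A^*A$ to $B$. For example, let $H_1=\ell^2\times\ell^2$, $H_2=\ell^2$ and $A(x',x'')=Kx''$, where $K$ is compact and injective. Let $f=0$, and let $g$ be the indicator function of a point in the range of $K$. Then $B(x',x'')=(x',-x'')$ satisfies the hypothesis of Corollary 3.3 with $\zeta=1$. However, $B+cA^*A$ is not monotone for any $c\ge0$.

The next consequence allows the selection problem to have many solutions.

**Corollary 3.4** *Let $\varphi:H_1\to\mathbb R$ be differentiable, with convex restriction to $\Gamma$, and let $F=\nabla\varphi$ satisfy (A1). Suppose that $S=\operatorname{argmin}_\Gamma\varphi$ is nonempty and that, for given $\eta>0$ and $q>1$,*
$$\varphi(y)-\min_\Gamma\varphi\ge\eta\operatorname{dist}(y,S)^q\quad\text{for all }y\in\Gamma .$$
*Then Algorithm 3.1, with $\omega$ as in (2.5), converges strongly to $\operatorname{proj}_Sx_0$, and Theorem 3.2(ii) holds.*

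*Proof* By convexity on $\Gamma$, the set $S$ is the solution set of (1.3), and $\langle Fy,y-p\rangle\ge\varphi(y)-\varphi(p)$ for $y,p\in\Gamma$. This gives (A2) and the hypothesis of Lemma 2.5. ∎

In a separable space, monotonicity can be dropped when the solution is unique. The price is an exhaustive search.

**Algorithm 3.5** Fix a dense sequence $\{\xi_i\}_{i\ge0}$ in $H_1$. Run Algorithm 3.1, replacing the list in its first step by
$$y_i=P_m(\xi_i),\qquad r_i=2^{-i}+\omega\bigl(\|y_i-P_m(y_i-Fy_i)\|,\ \|y_i\|+\|Fy_i\|\bigr),\qquad0\le i\le m .$$

**Corollary 3.6** *Suppose that $H_1$ is separable, that $F$ is continuous at the points of $\Gamma$, that $S=\{z\}$, and that (A3) holds. Then Algorithm 3.5 converges strongly to $z$, and Theorem 3.2(ii) holds for it.*

*Proof* By Lemma 2.3, the $i$th entry of the list converges, as $m\to\infty$, to
$$y_i=\operatorname{proj}_\Gamma\xi_i,\qquad r_i=2^{-i}+\omega\bigl(e(y_i),\|y_i\|+\|Fy_i\|\bigr).$$
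By (A3), $r_i>\|y_i-z\|$. Choose $i_k\to\infty$ with $\xi_{i_k}\to z$. Then $y_{i_k}\to z$ and $e(y_{i_k})\to e(z)=0$, so $r_{i_k}\to0$. Lemma 2.4 gives $w_m\to z$. Step 4 of the proof of Theorem 3.2 then applies, with fewer evaluations in the first step of each iteration. ∎

Unlike (1.2), our algorithms must be given $\omega$, or the number $\eta$ in Corollary 3.3. We now show that some information of this kind is necessary.

Let $H_1=H_2=H=\bigoplus_{k\ge1}E_k$, where each $E_k$ is a copy of $\ell^2$. Write $x^k$ for the component of $x$ in $E_k$, and fix unit vectors $u_{k,1}\in E_k$. Take $f=0$, let $g$ be the indicator function of $\{0\}$, and put
$$B=I,\qquad\psi(x)=\sum_{k\ge1}\bigl((1-2^{-k})x^k+2^{-k}u_{k,1}\bigr).\tag{3.10}$$
Then $\Gamma=\ker A$, and $\psi$ is affine and nonexpansive on $H$.

By a *deterministic method* we mean a rule of the following kind. At each time $t=1,2,\dots$ it chooses $p_t,q_t\in H$, receives $Ap_t$ and $A^*q_t$, and outputs a point $x_t$. Each choice may depend arbitrarily on the answers already received and on $f$, $g$, $B$ and $\psi$.

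**Theorem 3.7** *For every deterministic method there is an operator $A$ with $\|A\|\le3$ and $\dim\ker A\le1$ that has the following two properties.*

(i) *For some $\kappa<1$, we have $\|\psi(x)-\psi(y)\|\le\kappa\|x-y\|$ for all $x,y\in\Gamma$.*

(ii) *The outputs $x_t$ do not converge strongly to the unique point $z=\operatorname{proj}_\Gamma\psi(z)$.*

*Proof* Fix the method. To each sequence $\mathbf m=(m_k)$ with entries in $\{1,2,\dots\}\cup\{\infty\}$ we associate an operator
$$A_{\mathbf m}x=x-2\sum_{k\ge1}\ \sum_{1\le i<m_k}\langle x,u_{k,i+1}\rangle u_{k,i}.\tag{3.11}$$
The orthonormal vectors $u_{k,i}\in E_k$ are constructed while the method runs.

Suppose that the method has just chosen $p_t$ and $q_t$. For every $k$ with $m_k>t$, select a unit vector $u_{k,t+1}\in E_k$ orthogonal to $u_{k,1},\dots,u_{k,t}$ and to all $p_s,q_s$ with $s\le t$. Make this selection by a fixed rule that depends only on these vectors. Answer the query using (3.11) and its adjoint, keeping only the terms with $i\le t$.

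Every vector $u_{k,i}$ with $i\ge t+1$ is orthogonal to $p_t$ and $q_t$. The omitted terms therefore vanish, and the answers are exactly $A_{\mathbf m}p_t$ and $A_{\mathbf m}^*q_t$. Clearly $\|A_{\mathbf m}\|\le3$. The construction also shows that
$$x_1,\dots,x_t\text{ depend on }\mathbf m\text{ only through the numbers }\min\{m_k,t+1\},\ k\ge1.\tag{3.12}$$

Each $E_k$ is invariant under $A_{\mathbf m}$. If $m_k<\infty$, the restriction to $E_k$ is the identity minus a nilpotent operator, so it is injective. If $m_k=\infty$, its kernel is spanned by the unit vector $\hat u=\sqrt3\sum_{i\ge1}2^{-i}u_{k,i}$. We use two cases.

- If all $m_k$ are finite, then $\Gamma=\{0\}$ and $z=0$.
- If exactly one entry $m_k$ is infinite, then $\Gamma=\mathbb R\hat u\subset E_k$. Solving $\langle z-\psi(z),\hat u\rangle=0$ gives $z=\langle u_{k,1},\hat u\rangle\hat u$, so $\|z\|=\sqrt3/2$.

Property (i) holds in both cases, with $\kappa=1-2^{-k}$ in the second. If the method fails to converge strongly to $z$ for some $\mathbf m$ of the second kind, the proof is complete. Assume that it converges for all of them.

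Start with $m_k=k$ for all $k$, and with $k_0=t_0=0$. At stage $j\ge1$, choose $k_j>\max\{k_{j-1},t_{j-1}\}$ and temporarily replace $m_{k_j}$ by $\infty$. For this sequence the outputs converge to a point of norm $\sqrt3/2$. Hence $\|x_{t_j}\|>1/2$ for some $t_j>t_{j-1}$. Now set $m_{k_j}=t_j+1$ permanently. By (3.12), this does not change $x_{t_j}$.

Each entry is treated at most once, so the construction defines a sequence $\mathbf m$ with finite entries. Every entry modified after stage $j$ is at least $t_j+1$ both before and after its modification. By (3.12), the outputs for $A_{\mathbf m}$ satisfy $\|x_{t_j}\|>1/2$ for every $j$. Since $z=0$ for this operator, (ii) follows. ∎

**Remark 3.8** For each fixed $\kappa<1$, Corollary 3.3 provides one method that converges strongly for all operators $A$ satisfying Theorem 3.7(i) with that $\kappa$. Theorem 3.7 says that no method works for all $\kappa<1$ at once.

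The theorem applies to (1.2) with any prescribed $\{\alpha_n\}$ and with $\rho_n=2$. This choice satisfies the condition on $\rho_n$ in Theorem 1.2, because $l=0$ here. Thus the hypotheses of Theorem 1.2 cannot be confined to $\Gamma$ without changing the algorithm.

**Remark 3.9** Steps 1–3 of the proof of Theorem 3.2 use only that $\Gamma$ is closed and convex and that the mappings $P_m$ have the property in Lemma 2.3. They remain valid if $x_0$ is replaced in the $m$th run by points converging to $x_0$. The mappings $x_0\mapsto w_m$ therefore have the same property for $S$ in place of $\Gamma$.

They can consequently replace $P_m$ in (3.1) and (3.2) for a second operator that satisfies (A1)–(A3) on $S$. By induction, one obtains a strongly convergent sequence for any finite chain of nested variational inequalities, each satisfying (A1)–(A3) on the solution set of the preceding one.

## References

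1. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. 18, 441–453 (2002)
2. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms 8, 221–239 (1994)
3. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. 28, 085004 (2012)
4. Moudafi, A, Thakur, BS: Solving proximal split feasibility problems without prior knowledge of operator norms. Optim. Lett. 8, 2099–2110 (2014)
5. Yao, Y, Yao, Z, Abdou, AAN, Cho, YJ: Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis. Fixed Point Theory Appl. 2015, 205 (2015)
6. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. 241, 46–55 (2000)
7. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. 318, 43–52 (2006)
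8. Shehu, Y, Cai, G, Iyiola, OS: Iterative approximation of solutions for proximal split feasibility problems. Fixed Point Theory Appl. 2015, 123 (2015)
9. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier, Amsterdam (2001)
10. Shehu, Y: Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145 (2026)
11. Li, HL, He, X, Xiao, YB: Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930 (2026)
12. Cegielski, A, Gibali, A, Reich, S, Zalas, R: An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space. Numer. Funct. Anal. Optim. 34, 1067–1096 (2013)
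13. Attouch, H, Czarnecki, MO, Peypouquet, J: Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. SIAM J. Optim. 21, 1251–1274 (2011)
14. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. 73, 957–961 (1967)
15. He, B: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. 35, 69–76 (1997)
16. Solodov, MV, Tseng, P: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. 34, 1814–1830 (1996)
17. Kohlenbach, U, López-Acedo, G, Nicolae, A: Moduli of regularity and rates of convergence for Fejér monotone sequences. Isr. J. Math. 232, 261–297 (2019)
18. Lepskii, OV: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454–466 (1990)
19. Shoenfield, JR: On degrees of unsolvability. Ann. Math. 69, 644–653 (1959)
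20. Nemirovsky, AS: Information-based complexity of linear operator equations. J. Complex. 8, 153–175 (1992)
21. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
22. Tseng, P: On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington (2008)
23. Beck, A, Teboulle, M: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 183–202 (2009)
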